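# ON THE ASYMPTOTIC LIPSCHITZ–RISK FRONTIER OF KINEMATIC AND MANIPULATION MAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predictor with fewer continuous rules than a kinematic map requires must fail somewhere. We determine how its least mean squared error decays as its permitted sensitivity grows. For every smooth kinematic fibration of closed manifolds, the optimal risk of $m$ heads with Lipschitz constant $K$ either vanishes for large $K$ or equals $(\Lambda_m+o(1))K^{-c_m}$, with $0<\Lambda_m<\infty$. The integer $c_m$ is the first dimension in which the heads meet a topological obstruction. The law covers inverse selection, manipulation planning, and Euclidean output encodings, and yields matching failure and validation bounds. Existence of $\Lambda_m$ follows from a deformation theorem that compresses an arbitrary error set with asymptotically no loss. For quaternion prediction, we obtain the exact one-head frontier at every $K\ge1$ and the constants $\pi^2/6$, $\pi^3/24$, and $\pi^3/40$ for one, two, and three heads.

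## 1 INTRODUCTION

A learned inverse can confine its topological errors to a thin seam, provided it changes rapidly across that seam. Additional prediction heads leave only the inputs on which every head fails. Choosing an architecture therefore involves a tradeoff among head count, sensitivity, and average error. A minimum domain count says when zero error is impossible, but does not describe this tradeoff.

Continuity obstructions are well established for rotation encodings (Zhou et al., 2019) and autoencoders (Batson et al., 2021). Xiang and Li (2020) prove that any three continuous quaternion heads share an input of maximal error, whereas four heads can be exact. The general counts are sectional category (Schwarz, 1966), topological complexity (Farber, 2003), and manipulation complexity (Pavešić, 2019). Ellis (2013) uses topology to bound the size of singular sets of data-analytic maps.

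The closest work is Anonymous (2027). Its Theorem 2 shows that the inverse and manipulation counts survive uniform errors below a geometric threshold. Its Theorem 3 and the accompanying planning bound convert one bad input into risk lower bounds for one head, of orders $K^{-r}$ and $K^{-(n+r)}$. Here $n$ and $r$ are the configuration and task dimensions. Its Theorem 4 gives a matching construction on the circle.

Geometric measure theory supplies related tools. Federer and Fleming (1960) push sets onto skeleta at the cost of a dimensional constant. Feuvrier (2009) adapts polyhedral grids to tangent planes to avoid that loss, and Pugh (2016) uses projections to remove unrectifiable parts. Sharp defect energies are known for Ginzburg–Landau functionals whose defects are chains with coefficients in a homotopy group (Alberti et al., 2005; Canevari and Orlandi, 2020). Our problem has a hard Lipschitz constraint, a minimum over several heads, and arbitrary fibers.

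We ask *what the optimal risk is to leading order when there are too few rules.* Theorem 2 identifies the exponent and proves that the leading constant exists, for every number of heads. It also upgrades the uniform-error obstruction to a sharp bound on the size of the uncovered set. The gain can be large: one-head quaternion planning has risk of order $K^{-1}$, against the earlier lower bound $K^{-6}$. The exponent comes from classical skeleton arguments. The main new step is the compression in Theorem 4, which controls the constant without classifying the defects. Theorem 5 evaluates the constant for all antipodal covers.

## 2 WHICH OBSTRUCTION GOVERNS THE RISK?

Let $p:E\to W$ be a smooth submersion of closed connected Riemannian manifolds of dimensions $n\ge r\ge1$. It is a fiber bundle and hence a Hurewicz fibration. Write $\operatorname{secat}$ for the least size of an open cover by sets admitting sections. The two domain counts are

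$$B_0(p)=\operatorname{secat}(p),\qquad M_0(p)=\operatorname{secat}(\pi_p),$$

where $\pi_p:E^{[0,1]}\to E\times W$ sends $\gamma$ to $(\gamma(0),p(\gamma(1)))$.

We treat three tasks. Each has an input manifold $Z$ of dimension $d$, an output space $X$, a Lipschitz residual $e$, and a fibration $\Pi$ over $Z$.

- **Inverse selection (I).** Here $Z=W$, $X=E$, $e(y,x)=d_W(p(x),y)$, and $\Pi=p$.
- **Manipulation (M).** Here $Z=E\times W$, $X=E$, $e((q,y),x)=d_W(p(x),y)$, and $\Pi=\pi_p$.
- **Ambient encoding (A).** Fix a smooth embedding $E\subset\mathbb R^D$, such as sine/cosine pairs. Here $Z=W$, $X=\mathbb R^D$, $e(y,x)=\operatorname{dist}(x,p^{-1}(y))$, and $\Pi=p$.

A *head* is a continuous map $Z\to X$. In (M), it must be homotopic to $(q,y)\mapsto q$. Equivalently, it is the endpoint of a continuous path rule starting at $q$.

A *predictor* $g=(g_1,\dots,g_m)$ has residual $e_g(z)=\min_i e(z,g_i(z))$. No gate, continuous or otherwise, improves on this minimum. We call $g$ *exact* where $e_g=0$, and $K$-Lipschitz if every head is.

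Let $\mu$ be a probability measure on $Z$ with positive continuous density. For $K\ge1$, take infima over $K$-Lipschitz $m$-head predictors:

$$R_m(K)=\inf_g\int e_g^2\,d\mu,\qquad P_m(K,\varepsilon)=\inf_g\mu\{e_g>\varepsilon\}.\tag{1}$$

In (I) and (M), $\rho>0$ is a path-interpolation radius in the sense of Anonymous (2027): points of $W$ closer than $\rho$ can be joined by paths depending continuously on their endpoints. The injectivity radius qualifies. In (A), choose $\rho>0$ so that points closer than $\rho$ to a fiber have a unique nearest point on it.

### 2.1 OBSTRUCTION DIMENSIONS

Let $Z^{(j)}$ be the $j$-skeleton of a smooth triangulation. With $\min\emptyset=\infty$, define

$$\begin{aligned}b_m&=\min\{j:\operatorname{secat}(\Pi|_{Z^{(j)}})>m\},\\ c_m&=\min\{j:\text{no $m$-head predictor is exact on }Z^{(j)}\}.\end{aligned}\tag{2}$$

Thus $b_m\le d$ if $m<\operatorname{secat}(\Pi)$, and $b_m=\infty$ otherwise. Restricting to a skeleton differs from taking Schwarz's $j$-dimensional genus, studied by Arora et al. (2026). For antipodal covers, that genus already equals the full sectional category at $j=1$.

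**Proposition 1 (Bounds for computing the exponent).** *Neither number in Eq. (2) depends on the triangulation, and $m\le c_m\le b_m$. In (M) and (A), $c_m=b_m$. If $m$ classes in $\ker\Pi^*$, with field coefficients, have a nonzero product of degree $j$, then $b_m\le j$.*

These follow from standard homotopy theory. Appendix B proves them and computes Table 1.

Table 1: Risk exponents. The middle columns come from the one-head lower bounds of Anonymous (2027). The last column is exact for all three tasks.

| Map | Earlier, (I) | Earlier, (M) | Exact exponent |
|---|---|---|---|
| $z\mapsto z^k$ on $S^1$, $k\ge2$ | $1$ | $2$ | $c_1=1$ |
| Product squaring on $\mathbb T^r$ | $r$ | $2r$ | $c_m=m$ for $m\le r$ |
| Quaternion cover $S^3\to\mathrm{SO}(3)$ | $3$ | $6$ | $c_m=m$ for $m\le3$ |
| Axis pointing $\mathrm{SO}(3)\to S^2$ | $2$ | $5$ | $c_1=2$ |

## 3 THE RISK LAW BELOW THE TOPOLOGICAL COUNT

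Write $A^t$ for the closed $t$-neighborhood of $A$. A *local module* is a continuous output map on an open subset of $Z$. In (M), it is a continuous path rule on that subset, with the prescribed start.

**Theorem 2 (Asymptotic frontier).** *Fix one of the three tasks and $m\ge1$. If $c_m=\infty$, then $R_m(K)=0$ for all large $K$. Otherwise, and in particular whenever $m<\operatorname{secat}(\Pi)$, the following hold.*

*(a) The limit*

$$\Lambda_m=\lim_{K\to\infty}K^{c_m}R_m(K)\tag{3}$$

*exists and lies in $(0,\infty)$.*

*(b) For each $0\le\varepsilon<\rho$, $P_m(K,\varepsilon)\asymp K^{-c_m}$ as $K\to\infty$.*

*(c) Suppose $m<\operatorname{secat}(\Pi)$. There is $\kappa>0$ such that any $m$ local modules with residual at most $\varepsilon<\rho$ leave uncovered a set $A$ with*

$$\mu(A^t)\ge\kappa t^{b_m}\qquad(0<t\le1).\tag{4}$$

*Some $m$ exact local modules leave a set with $\mu(A^t)=O(t^{b_m})$.*

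The uniform-error theorem of Anonymous (2027) asserts that $A$ is nonempty. Its risk bounds correspond to $m=1$, with $d$ in place of $c_m$. Appendix B proves (b), (c), and the order in (a). Appendix D proves convergence.

**Corollary 3 (Optimal validation size).** *Suppose $c_m<\infty$ and $0\le\varepsilon<\rho$. There is $C$ such that, for large $K$ and $0<\delta<1$, any $V\ge CK^{c_m}\log(1/\delta)$ independent draws from $\mu$ reveal a residual above $\varepsilon$ with probability at least $1-\delta$, for each fixed $K$-Lipschitz predictor. If $V\le C^{-1}K^{c_m}\log(1/\delta)$, some such predictor is exact on all draws with probability greater than $\delta$.*

*Proof.* A set of mass $a$ is missed with probability $(1-a)^V$. This is at most $\exp(-aV)$, and at least $\exp(-2aV)$ if $a\le1/2$. Apply part (b) at tolerances $\varepsilon$ and $0$. □

### 3.1 COMPRESSING AN ERROR SET WITHOUT LOSS

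Two-sided bounds allow $K^{c_m}R_m(K)$ to oscillate. To exclude this, we turn a good predictor at one sensitivity into almost equally good predictors at all much larger sensitivities. The geometric input is the following statement.

**Theorem 4 (Compression with constant one).** *Let $1\le c<N$ be integers, $B\subset\mathbb R^N$ a closed ball, and $K_k\to\infty$. Suppose compact sets $A_k\subset B$ and Borel functions $f_k$ satisfy*

$$\operatorname{vol}(A_k^{1/K_k})\le C_0K_k^{-c},\qquad 0\le f_k\le C_0\mathbf 1_{A_k}.$$

*Given $\eta>0$, for infinitely many $k$ there are maps $\Psi_\lambda:\mathbb R^N\to\mathbb R^N$, defined for all large real $\lambda$, such that $\operatorname{Lip}\Psi_\lambda\le(1+\eta)\lambda$, $\sup_{x\in B}|\Psi_\lambda(x)-x|\le\eta$, and*

$$\limsup_{\lambda\to\infty}\lambda^c\int f_k\circ\Psi_\lambda\le\int f_k+\eta K_k^{-c}.\tag{5}$$

For a flat seam of codimension $c$, one simply dilates the normal directions. The theorem achieves the same factor without any regularity of the seam. Appendix C uses the proximal map of a polyhedral convex function. Convexity controls the Lipschitz constant, and random placement of the faces controls the integral.

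### 3.2 EXACT FRONTIER AND CONSTANTS FOR QUATERNIONS

Consider task (I) for $S^n\to\mathbb{RP}^n$, with the unit-sphere metric, its quotient metric, and uniform $\mu$. Write $|S^j|$ for sphere volume, with $|S^0|=2$.

**Theorem 5.** *For $K\ge1$ and $H=K+1$,*

$$R_1(K)=\frac{2|S^{n-1}|}{|S^n|}\int_0^{\pi/(2H)}\Big(\frac\pi2-Ht\Big)^2\cos^{n-1}t\,dt.\tag{6}$$

*For $1\le m\le n$, $c_m=m$ and*

$$\Lambda_m=\frac{|S^{n-m}|}{|S^n|}\,\frac{\pi^{m+2}}{2(m+1)(m+2)}.\tag{7}$$

Appendix E gives the proof. At $n=1$, Eq. (6) is the degree-two circle law of Anonymous (2027), after rescaling the target. At $n=3$,

$$R_1(K)=\frac{\pi^2}{12H}+\frac H2-\frac{H^2}{2\pi}\sin\frac\pi H\sim\frac{\pi^2}{6K},\qquad R_2(K)\sim\frac{\pi^3}{24K^2},\qquad R_3(K)\sim\frac{\pi^3}{40K^3}.$$

Task distances here are half the physical rotation angle. Xiang and Li (2020) show that these three ensemble sizes have the same worst-case error. Each added head nevertheless gains a full power of $K$ in risk.

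## 4 WHAT THE DOMAIN COUNT DOES NOT DETERMINE

### 4.1 DEPENDENCE ON THE OUTPUT REPRESENTATION

**Proposition 6.** *For an oriented circle bundle over $\mathbb T^2$ with nonzero Euler number, $R_1(K)\asymp K^{-1}$ in (I), whereas $R_1(K)\asymp K^{-2}$ in (A).*

*Proof.* The fiber is connected, so a section exists over the one-skeleton. There is no global section, so $b_1=2$. Suppose a head $g:\mathbb T^2\to E$ were exact on the one-skeleton. Since $\pi_2(\mathbb T^2)=0$, the map $p\circ g$ would be homotopic to the identity. Lifting this homotopy would give a global section. Thus $c_1=1$ in (I). Apply Proposition 1 and Theorem 2. □

Requiring a valid configuration at every input can therefore cost a power of $K$.

### 4.2 LARGE TOLERANCES AND SINGULAR MAPS

The failure mass retains integer exponents above $\rho$, and even without a fibration.

**Proposition 7.** *Let $p:E\to W$ be any Lipschitz map of closed connected Riemannian manifolds. In (I) or (M), there are thresholds $0=\varepsilon_{-1}\le\varepsilon_0\le\dots\le\varepsilon_d\le\operatorname{diam}W$ such that*

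$$P_m(K,\varepsilon)\asymp K^{-j}\qquad\text{for }\varepsilon_{j-1}<\varepsilon<\varepsilon_j.$$

*For $\varepsilon>\varepsilon_d$, $P_m(K,\varepsilon)=0$ for all large $K$.*

Appendix B.4 gives the proof. No claim is made at the thresholds themselves.

## 5 CONCLUSION

Below the topological count, optimal risk follows a single power law. The first obstructed skeleton fixes its exponent, and lossless compression shows that it has a leading constant. The same exponent governs failure mass and validation size.

The results assume closed manifolds, whereas the qualitative theorem of Anonymous (2027) also allows noncompact fibrations. We evaluate $\Lambda_m$ for antipodal covers, but give no general formula or convergence rate. The bounds concern representation and validation and do not assert that training finds an optimal predictor.

## REPRODUCIBILITY STATEMENT

All results are analytic. The appendices contain the proofs and identify the external theorems used.

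## REFERENCES

Arseniy Akopyan, Alfredo Hubard, and Roman Karasev. Lower and upper bounds for the waists of different spaces. *Topological Methods in Nonlinear Analysis*, 53(2):457–490, 2019.

Giovanni Alberti, Sisto Baldo, and Giandomenico Orlandi. Variational convergence for functionals of Ginzburg–Landau type. *Indiana University Mathematics Journal*, 54:1411–1472, 2005.

Anonymous. On statistical complexity of learning kinematic topologies and manipulation maps. Submission to *ICLR*, 2027.

Ramandeep Singh Arora, Sutirtha Datta, Navnath Daundkar, and Gopal Chandra Dutta. On the $m$-dimensional sectional category and induced invariants. arXiv:2601.05334, 2026.

Joshua Batson, C. Grace Haaf, Yonatan Kahn, and Daniel A. Roberts. Topological obstructions to autoencoding. *Journal of High Energy Physics*, 2021(4):280, 2021.

Giacomo Canevari and Giandomenico Orlandi. Topological singular set of vector-valued maps, II: Γ-convergence for Ginzburg–Landau type functionals. arXiv:2003.01354, 2020.

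Andrea Colesanti and Daniel Hug. Steiner type formulae and weighted measures of singularities for semi-convex functions. *Transactions of the American Mathematical Society*, 352, 2000.

Steven P. Ellis. Singularity of data analytic operations. arXiv:1307.7624, 2013.

Michael Farber. Topological complexity of motion planning. *Discrete & Computational Geometry*, 29:211–221, 2003.

Herbert Federer. *Geometric Measure Theory*. Springer, 1969.

Herbert Federer and Wendell H. Fleming. Normal and integral currents. *Annals of Mathematics*, 72:458–520, 1960.

Vincent Feuvrier. Condensation of polyhedric structures onto soap films. arXiv:0906.3505, 2009.

Bernhard Haeupler, Barna Saha, and Aravind Srinivasan. New constructive aspects of the Lovász local lemma. *Journal of the ACM*, 58(6), 2011. arXiv:1001.1231.

Allen Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

Michel Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

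Pertti Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

Petar Pavešić. Topological complexity of a map. *Homology, Homotopy and Applications*, 21(2):107–130, 2019.

Harrison Pugh. A localized Besicovitch–Federer projection theorem. arXiv:1607.01758, 2016.

Albert S. Schwarz. The genus of a fiber space. *American Mathematical Society Translations, Series 2*, 55:49–140, 1966.

Sitao Xiang and Hao Li. Revisiting the continuity of rotation representations in neural networks. arXiv:2006.06234, 2020.

Yi Zhou, Connelly Barnes, Jingwan Lu, Jimei Yang, and Hao Li. On the continuity of rotation representations in neural networks. In *Proceedings of CVPR*, pp. 5745–5753, 2019.

## A TRANSPORT, CORRECTION, AND SKELETA

Put $S_z=\{x:e(z,x)=0\}$. In each task, $\mathcal S=\{(z,x):x\in S_z\}$ is a compact submanifold of $Z\times X$ that submerses onto $Z$. A $K$-Lipschitz predictor has a $CK$-Lipschitz residual.

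By Nash's theorem, embed $Z$ isometrically in $\mathbb R^N$ with $N>d$. Let $\varpi$ be the nearest-point projection on a small closed tube $\mathcal N_\delta$ of radius $\delta$. It pushes Lebesgue measure on the tube to a measure at most $C\mu$.

**Lemma 8 (Transport).** *There are $\delta_0,C>0$ and a smooth map $T(z,z',x)\in X$, defined for $d_Z(z,z')\le\delta_0$, with $T(z,z,x)=x$ and $T(z,z',S_z)\subset S_{z'}$. Its derivatives in $z,z'$ are bounded by $C$, and*

$$\|\partial_xT\|\le1+Cd_Z(z,z'),\qquad e(z',T(z,z',x))\le e(z,x)+Cd_Z(z,z').$$

*If $g$ is a predictor and $\phi:Z\to Z$ is homotopic to the identity, some predictor is exact on $\phi^{-1}\{e_g=0\}$.*

*Proof.* Since $\mathcal S\to Z$ is a submersion, the bundle $Z\times X\to Z$ has local horizontal lifts tangent to $\mathcal S$. Use a partition of unity to glue them to the trivial lift away from $\mathcal S$. The resulting connection is tangent to $\mathcal S$ and trivial outside a compact set. Take $\delta_0$ below the injectivity radius of $Z$, and let $T$ be parallel transport along the short geodesic. Smoothness and compactness give the estimates.

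For the last assertion, sample a homotopy at maps $\phi=\phi_0,\dots,\phi_L=\mathrm{id}$ with consecutive maps $\delta_0$-close. Starting from $g_i(\phi(z))$, apply $T(\phi_l(z),\phi_{l+1}(z),\cdot)$ successively. Each step preserves the homotopy class and carries solutions to solutions. □

When $\phi$ is $\delta_0$-close to the identity, we write

$$g_i^\phi(z)=T\big(\phi(z),z,g_i(\phi(z))\big).\tag{8}$$

**Lemma 9 (Correction).** *(i) For $\varepsilon<\rho$, each head is homotopic to one that is exact wherever the original residual is at most $\varepsilon$. A local module with residual below $\rho$ yields a section of $\Pi$ on its domain.*

*(ii) For $0<\eta<1$, there are $a_\eta,C_\eta>0$ such that each $K$-Lipschitz predictor $g$ has a $((1+\eta)K+C_\eta)$-Lipschitz replacement $\tilde g$ with $e_{\tilde g}\le e_g$, exact on $\{e_g\le a_\eta\}$.*

*Proof.* Part (i) adds a cutoff to the lifting argument of Anonymous (2027, Theorem 2). On the open set $U$ where the residual is below $\rho$, lift the interpolation from the attained task value to the target. In (A), use instead the segment to the nearest solution. This gives a homotopy $H(z,t)$ from the output to an exact output. Its endpoint is a section in (I) and (A). In (M), appending it to the path rule gives a section.

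For a global head, choose a continuous $\beta:Z\to[0,1]$, compactly supported in $U$ and equal to one where the residual is at most $\varepsilon$. Use $H(z,\beta(z))$ on $U$ and the original head elsewhere.

For (ii), the fibers have tubular coordinates $x=\exp_u v$, with $u\in S_z$, $v\perp S_z$, and $|v|<b$. For small $b$, these are jointly smooth in $(z,x)$. The residual increases along each normal ray. In (A), it equals $|v|$. In the other tasks, for unit $v$,

$$\frac{d}{dt}e(z,\exp_u tv)^2=2t\,|dp_uv|^2+O(t^2),$$

uniformly, and $|dp_uv|$ is bounded below.

Choose a smooth $\theta:[0,\infty)\to[0,1]$ that vanishes near zero, equals one beyond $b/2$, and satisfies $|t\theta'(t)|\le\eta/2$. A slowly varying function of $\log t$ works. Put $\Theta(z,\exp_uv)=\exp_u(\theta(|v|)v)$, and $\Theta(z,x)=x$ outside the tube.

In the connection metric of the normal bundle, this map preserves horizontal lengths and stretches vertical lengths by at most $1+\eta/2$. That metric agrees with the metric of $X$ up to a factor $1+O(b)$. Hence $\|\partial_x\Theta\|\le1+\eta$ for small $b$, while $\|\partial_z\Theta\|\le C_\eta$. By compactness, a sufficiently small residual forces $\theta(|v|)=0$. Take $\tilde g_i(z)=\Theta(z,g_i(z))$, which is homotopic to $g_i$ along the rays. □

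The next two lemmas are versions of the averaging and projection steps of Federer and Fleming (1960).

**Lemma 10 (Avoidance).** *Fix a triangulation, $0\le j\le d$, and $\delta>0$. There is $\kappa>0$ with the following property. If $\mu(A^t)<\kappa t^j$ for some $0<t\le1$, then $\phi(Z^{(j)})\cap A=\emptyset$ for a smooth $\phi$ that is homotopic and $\delta$-close to the identity.*

*Proof.* Take $\phi(z)=\varpi(z+a)$, with $a$ uniform in a sufficiently small fixed ball. This map is 2-Lipschitz, and the law of each $\phi(z)$ is at most $C\mu$. Cover $Z^{(j)}$ by $Ct^{-j}$ balls of radius $t/2$. If its image meets $A$, some center maps into $A^t$. This has probability at most $Ct^{-j}\mu(A^t)$, which is below one for small $\kappa$. □

**Lemma 11 (Squeezing).** *For $\lambda\ge d+1$, there is a $C\lambda$-Lipschitz map $\Phi_\lambda:Z\to Z$ preserving every closed simplex, with $\mu\{z:\Phi_\lambda(z)\notin Z^{(j-1)}\}\le C\lambda^{-j}$ for $1\le j\le d$.*

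*Proof.* Replace the barycentric coordinates $x_v$ by $(x_v-\max_u x_u+1/\lambda)_+$ and normalize. Zero coordinates remain zero because $\max_u x_u\ge1/(d+1)$. The normalizing sum is at least $1/\lambda$. This gives the Lipschitz bound on each simplex, and hence along geodesics of $Z$. An image outside $Z^{(j-1)}$ requires $j+1$ coordinates within $1/\lambda$ of each other. This confines $j$ independent affine functions to intervals of length $2/\lambda$. □

## B OBSTRUCTION DIMENSIONS AND SHARP ORDERS

### B.1 PROOF OF PROPOSITION 1

We use cellular approximation and homotopy extension (Hatcher, 2002). Given two triangulations, some $\phi\simeq\mathrm{id}$ sends each skeleton of the first into the corresponding skeleton of the second. Lemma 8 transfers exact predictors along $\phi$. A section $s$ over $U$ transfers to $\phi^{-1}(U)$ by lifting the homotopy, starting from $s\circ\phi$. This proves independence of the triangulation.

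If $g$ is exact on $Z^{(j)}$, the open sets where its individual heads have residual below $\rho$ cover $Z^{(j)}$. They carry sections by Lemma 9(i). Thus $c_m\le b_m$.

Conversely, suppose $m$ relatively open sets $U_i$ with sections cover $Z^{(j)}$. Shrink them to a closed cover by sets $F_i\subset U_i$. In (A), extend each section from $F_i$ by Tietze's theorem. In (M), choose a cutoff $\beta_i$ supported in $U_i$ and equal to one on $F_i$. Follow the section's path up to time $\beta_i(z)$, and remain at $q$ outside $U_i$. This is a homotopy of the projection on $Z^{(j)}$, so it extends to $Z$. Its endpoint is a head exact on $F_i$. Hence $c_m=b_m$ in both tasks.

For $0\le i<m$, take the closed stars, in the second barycentric subdivision, of the barycenters of the $i$-simplices. For fixed $i$, they are disjoint contractible subcomplexes. Together they cover $Z^{(m-1)}$. Each star admits continuous exact outputs. Since $X$ is connected, these outputs are homotopic to the restriction of any fixed head. They therefore extend to one head for each $i$, proving $c_m\ge m$.

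Finally, restriction to $Z^{(j)}$ is injective on $H^j$. A class in $\ker\Pi^*$ vanishes on any set with a section. If $m$ such open sets covered $Z^{(j)}$, the relative cup product would force the given product to vanish there. This is Schwarz's argument, and it gives $b_m\le j$. □

### B.2 THE ENTRIES OF TABLE 1

Pullback along $E\times W\to W$ is injective and sends $\ker p^*$ into $\ker\pi_p^*$. Thus classes in $\ker p^*$ give upper bounds in all three tasks.

For $z^k$, use the degree-one class modulo a prime dividing $k$. For product squaring, use $m$ distinct degree-one generators modulo two. For $S^n\to\mathbb{RP}^n$, use $m$ copies of the degree-one generator modulo two. Each product is nonzero of degree $m$, so Proposition 1 gives $c_m=m$.

For pointing, the generator of $H^2(S^2;\mathbb Q)$ pulls back to zero, so $b_1\le2$. The one-skeleton of $S^2$ lies in a closed disk, and a section on that disk extends to a head. For (M), the fiber of $\pi_p$ is homotopy equivalent to the connected space $\Omega S^2$, so $\pi_p$ has a section over the one-skeleton. Thus $c_1=2$.

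### B.3 THE ORDERS IN THEOREM 2

Write $c=c_m$, and choose a triangulation with simplices of diameter below $\delta_0$.

**Upper bounds.** Take a predictor exact on $Z^{(c-1)}$, or on $Z$ if $c=\infty$. Approximate its heads uniformly by smooth homotopic heads and apply Lemma 9(ii). This gives a Lipschitz predictor $g$ exact on the same set, which settles $c=\infty$.

For finite $c$, the predictor $g^{\Phi_\lambda}$ is $O(\lambda)$-Lipschitz. Its residual is uniformly bounded and vanishes outside a set of mass $O(\lambda^{-c})$. Hence $R_m(K)$ and $P_m(K,0)$ are $O(K^{-c})$.

**Lower bounds.** Fix $\varepsilon<\varepsilon'<\rho$. For a $K$-Lipschitz predictor, put $A=\{e_g\ge\varepsilon'\}$. Then $A^t\subset\{e_g>\varepsilon\}$ when $t$ is a small fixed multiple of $1/K$.

If $\mu(A^t)<\kappa t^c$, Lemma 10 gives $\phi$ with $e_g<\varepsilon'$ on $\phi(Z^{(c)})$. Lemmas 9(i) and 8 then produce a predictor exact on $Z^{(c)}$, contradicting Eq. (2). This proves (b). Since $R_m(K)\ge\varepsilon^2P_m(K,\varepsilon)$, it also gives $R_m(K)\asymp K^{-c}$.

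**Uncovered sets.** Put $b=b_m$. By Lemma 9(i), each module domain carries a section. If Eq. (4) failed, Lemma 10 would move $Z^{(b)}$ into the union of these domains. Transferring the sections as in Appendix B.1 would contradict the definition of $b$.

For sharpness, let $A$ be the set where the $b+1$ largest barycentric coordinates coincide. It is a finite union of polytopes of dimension at most $d-b$, so $\mu(A^t)=O(t^b)$. Outside $A$, subtract the $(b+1)$-th largest coordinate from every coordinate, take positive parts, and normalize. This maps $Z\setminus A$ continuously into $Z^{(b-1)}$. The map preserves simplices, so it is homotopic to the inclusion. Transfer the $m$ sections covering $Z^{(b-1)}$ along it. □

### B.4 PROOF OF PROPOSITION 7

Put $\varepsilon_j=\inf\{\varepsilon\ge0:\liminf_K K^jP_m(K,\varepsilon)=0\}$. These numbers are nondecreasing in $j$ and at most $\operatorname{diam}W$. The lower bounds hold by definition, and the upper bound for $j=0$ is trivial.

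Let $1\le j\le d+1$ and $\varepsilon-3\delta>\varepsilon_{j-1}$, with $\delta>0$. Fix a triangulation with simplices of diameter at most $\delta$. Along some sequence $K\to\infty$, there are $K$-Lipschitz predictors with $\mu\{e_g>\varepsilon-3\delta\}=o(K^{1-j})$.

Apply Lemma 10 to $\{e_g\ge\varepsilon-2\delta\}$, with $t$ a small multiple of $1/K$. Since $e$ is 1-Lipschitz in $z$, we obtain one Lipschitz predictor $g\circ\phi$ with residual at most $\varepsilon-\delta$ on $Z^{(j-1)}$. This settles $j=d+1$. Otherwise, $g\circ\phi\circ\Phi_\lambda$ is $O(\lambda)$-Lipschitz and has residual at most $\varepsilon$ outside a set of mass $O(\lambda^{-j})$. Lemmas 10 and 11 use no property of $p$. □

## C PROOF OF THE COMPRESSION THEOREM

Put $s=N-c$, so $0<s<N$. A set is *purely unrectifiable* if it meets every Lipschitz image of $\mathbb R^s$ in an $\mathcal H^s$-null set. We use three known results.

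- **Density and decomposition** (Mattila, 1995, Theorem 6.9 and Chapter 15). For a finite Borel measure $\zeta$ and $a>0$, the set where $\limsup_{t\to0}t^{-s}\zeta(B(x,t))>a$ has finite $\mathcal H^s$ measure. A Borel set of finite $\mathcal H^s$ measure splits into a Borel part covered by countably many $C^1$ $s$-submanifolds and a purely unrectifiable part. We include any $\mathcal H^s$-null remainder in the latter.
- **Besicovitch–Federer theorem** (Mattila, 1995, Theorem 18.1). A purely unrectifiable Borel set of finite $\mathcal H^s$ measure has null projection onto almost every $s$-plane.
- **Conditional Lovász local lemma** (Haeupler et al., 2011, Theorems 1.1 and 2.1). Suppose $M$ events are determined by independent variables. Suppose each shares variables with at most $\Delta$ others and has probability at most $\gamma(1-\gamma)^\Delta$, where $0<\gamma<1$. Then all are avoided with probability at least $(1-\gamma)^M$. If another event shares variables with at most $\Delta$ of them, conditioning on avoidance multiplies its probability by at most $(1-\gamma)^{-\Delta}$.

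Fix a small $\gamma>0$. Constants $C$ depend only on $N,C_0,B$, while $C_\gamma$ may also depend on $\gamma$. The remaining parameters are chosen in the order $l,\tau,h,k,\lambda$.

### C.1 SPLITTING THE LIMITING ERROR SET

Let $\zeta_k$ be $K_k^c$ times Lebesgue measure on $A_k^{1/K_k}$. Its mass is at most $C_0$. Pass to a subsequence converging weakly to $\zeta$.

Apply the decomposition where the upper density exceeds a small $a>0$, and apply Egorov's theorem where the density is zero. Inner regularity gives compact sets $Y_{\rm rec},Y_{\rm unr},Y_{\rm dif}\subset B$ carrying all but $\gamma$ of the mass of $\zeta$, with the following properties.

- $Y_{\rm rec}$ is a finite disjoint union of compact subsets of embedded $C^1$ $s$-submanifolds.
- $Y_{\rm unr}$ is purely unrectifiable and has finite $\mathcal H^s$ measure.
- $t^{-s}\zeta(B(x,t))\to0$ uniformly for $x\in Y_{\rm dif}$.

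We will cross the first set efficiently and avoid the other two.

### C.2 A CONVEX FUNCTION ADAPTED TO THE RECTIFIABLE PART

Take a cubical grid of side $l\le1$ and put $b=\gamma^3l$. For small $l$ and any grid offset, each nonempty $Y_{\rm rec}\cap Q$ lies within $b$ of an affine $s$-plane. Write that plane as $\{L_Q=0\}$, where $L_Q:\mathbb R^N\to\mathbb R^c$ is affine and its linear part has orthonormal rows.

Let $Y'$ be the part of $Y_{\rm rec}$ in the concentric closed cubes of side $(1-\gamma)l$. Averaging over offsets gives a grid with $\zeta(Y_{\rm rec}\setminus Y')\le C\gamma$. Choose smooth cutoffs $0\le\chi_Q\le1$, supported in the interior of $Q$ and equal to one near its inner cube, with $\|D^i\chi_Q\|\le C(\gamma l)^{-i}$ for $i=1,2$.

Fix a smooth nonincreasing $\chi$, equal to one on $[0,2]$ and zero beyond $3$. On $\mathbb R^c$, put $\psi(w)=-\int_{|w|}^\infty t\chi(t)\,dt$. Its Hessian eigenvalues are $\chi(|w|)$ tangentially and $\chi(|w|)+|w|\chi'(|w|)$ radially. Thus $\psi$ has compact support and $D^2\psi\preceq I$, with equality for $|w|<2$. Define

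$$u=\sum_{Q\cap Y_{\rm rec}\ne\emptyset}\chi_Q\,b^2\psi(L_Q/b),\qquad \varphi(x)=\tfrac12|x|^2-(1-\gamma)u(x).$$

The terms of $D^2u$ involving derivatives of $\chi_Q$ are $O(\gamma^2)$, and $|\nabla u|\le Cb$. For small $\gamma$, therefore,

$$\tfrac\gamma2I\preceq D^2\varphi\preceq CI,\qquad|\nabla\varphi(x)-x|\le\gamma.\tag{9}$$

Near $Y'$, the Hessian has $s$ eigenvalues equal to $1$ and $c$ equal to $\gamma$. Let $\sigma(x)$ be the $s$-th elementary symmetric function of its eigenvalues. Then

$$\sigma\le C\ \text{everywhere},\qquad\sigma\le1+C\gamma\ \text{near }Y'.\tag{10}$$

### C.3 A POLYHEDRAL CHANGE OF VARIABLES

Let $\varphi_h$ be the maximum of the tangent affine functions of $\varphi$ at the points $v\in h\mathbb Z^N$. By Eq. (9), the gap between $\varphi(x)$ and the tangent at $v$ lies between $\gamma|x-v|^2/4$ and $C|x-v|^2$. Hence $0\le\varphi-\varphi_h\le Ch^2$, and every $v$ attaining the maximum at $x$ satisfies $|x-v|\le C_\gamma h$.

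Group points by their set of maximizing indices. This partitions $\mathbb R^N$ into relatively open convex faces $F$. Any ball of radius $Ch$ meets at most $C_\gamma$ faces, independently of $h$. On $F$, the subdifferential $\partial\varphi_h$ is a fixed polytope $F^*$, the convex hull of the maximizing slopes. It is orthogonal to $F$ and has complementary dimension. Let $\Sigma_j$ be the closed union of faces of dimension at most $j$.

Define the proximal map

$$J_\lambda(z)=\arg\min_x\Big\{\varphi_h(x)+\frac{|x|^2}{2\lambda}-\langle z,x\rangle\Big\}.$$

Thus $x=J_\lambda(z)$ exactly when $z\in x/\lambda+\partial\varphi_h(x)$. Monotonicity of the subdifferential and Eq. (9) give, for small $h$,

$$\operatorname{Lip}J_\lambda\le\lambda,\qquad|(1+1/\lambda)J_\lambda(z)-z|\le2\gamma.\tag{11}$$

The sets $J_\lambda^{-1}(F)=\lambda^{-1}F+F^*$ partition $\mathbb R^N$. Integrating over these orthogonal products gives, for Borel $f\ge0$,

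$$\int f\circ J_\lambda=\sum_{j=0}^N\lambda^{-j}\int f\,d\omega_{h,j},\qquad \omega_{h,j}=\sum_{\dim F=j}\mathcal H^{N-j}(F^*)\,\mathcal H^j|_F.\tag{12}$$

This is the Steiner formula for Hessian measures; compare Colesanti and Hug (2000).

Fix $\lambda$ and let $h\to0$. By strong convexity, $J_\lambda$ converges uniformly to the inverse of $x\mapsto x/\lambda+\nabla\varphi(x)$. For continuous compactly supported $f$, Eq. (11) confines the functions $f\circ J_\lambda$ to a common compact set. Their integrals therefore tend to $\int f\det(\lambda^{-1}I+D^2\varphi)$. Both expressions are polynomials of degree at most $N$ in $1/\lambda$, so their coefficients converge. In particular,

$$\int f\,d\omega_{h,c}\longrightarrow\int f\sigma\,dx.\tag{13}$$

### C.4 RANDOM PLACEMENT OF THE FACES

Let $Gx=Ox+a$. Here $O$ is Haar-distributed on $\mathrm{SO}(N)$ conditional on $\|O-I\|\le\tau$. The independent vector $a$ has a continuous density $\vartheta$ supported in $|a|\le\tau$. The mean of the image measure $G_\#\omega_{h,c}$ has density

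$$w_h(x)=\mathbb E_O\int\vartheta(x-Ox')\,d\omega_{h,c}(x').$$

For $x$ in the unit neighborhood $B^1$, these test functions form a compact family with common bounded support. By Eq. (13), $w_h$ converges uniformly there to an average of values of $\sigma$ within distance $C\tau$ of $x$. Using Eq. (10), fix $\tau\le\gamma$ so small that $G$ moves points of $B^1$ by at most $\gamma$ and, for all sufficiently small $h\le\tau$,

$$w_h\le C\ \text{on }B^1,\qquad w_h\le1+C\gamma\ \text{on }(Y')^{2\tau}.$$

We also add local randomness. Fix a smooth $0\le\beta\le1$, supported in $(-1,1)^N$ and equal to one on $[-1/2,1/2]^N$. Take vectors $\xi_v$ uniform in the ball of radius $\gamma$, independent of each other and of $G$. Put

$$\Xi(x)=x+h\sum_{v\in\mathbb Z^N}\beta(x/h-v)\,\xi_v.$$

Then $\|D\Xi-I\|\le C\gamma$. For small $\gamma$, $\Xi$ is a 2-Lipschitz diffeomorphism moving points by at most $h$. At each $x$, some coefficient $\beta(x/h-v)$ equals one. Hence $\Xi(x)$ has density at most $C_\gamma h^{-N}$.

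Write $\mathcal I(f)=\int f\circ\Xi\circ G\,d\omega_{h,c}$, and let $V_{\rm rec}$ be the open $\tau$-neighborhood of $Y'$. Average over $G$ and then change variables by $\Xi$. For Borel $f\ge0$ supported in $B$, this gives

$$\mathbb E\,\mathcal I(f)\le(1+C\gamma)\int f+C\int_{\mathbb R^N\setminus V_{\rm rec}}f.\tag{14}$$

Now let $Q$ be a closed cube of the grid of side $h$, and suppose $hK_k\ge1$. The set $G\Sigma_j\cap Q^h$ lies in at most $C_\gamma$ affine $j$-planes. It is therefore covered by $C_\gamma(hK_k)^j$ balls of radius $1/(2K_k)$. If $\Xi G\Sigma_j$ meets $A_k\cap Q$, then $\Xi$ sends some center into $A_k^{1/K_k}\cap Q^h$. The density bound gives

$$\mathbb P\{\Xi G\Sigma_j\cap A_k\cap Q\ne\emptyset\mid G\}\le C_\gamma(hK_k)^{j-c}\,h^{-s}\zeta_k(Q^h).\tag{15}$$

### C.5 AVOIDING THE OTHER TWO PARTS

**The diffuse part.** Let $\mathcal D$ be the finite family of closed $h$-cubes meeting $Y_{\rm dif}$. The interior $V_{\rm dif}$ of their union contains $Y_{\rm dif}$. By the uniform density bound, fix $h$ so small that

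$$C_\gamma h^{-s}\zeta(Q^h)<\gamma/2\qquad(Q\in\mathcal D).$$

Since $Q^h$ is closed, weak convergence gives the same inequalities for $\zeta_k$ when $k$ is large.

Conditional on $G$, consider the events $\{\Xi G\Sigma_c\cap A_k\cap Q\ne\emptyset\}$ for $Q\in\mathcal D$. By Eq. (15), each has probability at most $\gamma/2$. For any grid cube $Q$, both this event and $\mathcal I(f\mathbf 1_Q)$ depend only on $\Xi|_{Q^h}$. They therefore share variables with at most $\Delta=\Delta(N)$ of the listed events. We may assume $(1-\gamma)^\Delta\ge1/2$.

The local lemma shows that all listed events are avoided with conditional probability at least $\alpha=(1-\gamma)^{|\mathcal D|}$. This number is independent of $k$ and $G$. Define $\mathbb P'$ by drawing $G$ as before, then conditioning the $\xi_v$ on avoidance. We have

$$\mathbb P'\le\mathbb P/\alpha,\qquad\mathbb E'\mathcal I(f)\le(1-\gamma)^{-\Delta}\,\mathbb E\,\mathcal I(f).\tag{16}$$

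For the second inequality, split $f$ over half-open grid cubes. Apply the local lemma to the superlevel events of each summand of $\mathcal I(f)$, integrate over levels, and sum.

**The unrectifiable part.** For each fixed $\Xi$, the set $\Xi^{-1}(Y_{\rm unr})$ is purely unrectifiable and has finite $\mathcal H^s$ measure. Fix an affine $c$-plane $L$. For almost every $O$, the projection of this set along $OL$ is null, by the Besicovitch–Federer theorem. For almost every $a$, the plane $GL$ then misses the set.

Countably many such planes cover $\Sigma_c$. Thus, $\mathbb P$-almost surely, the closed set $\Xi G\Sigma_c$ has positive distance from $Y_{\rm unr}$. Choose an open $V_{\rm unr}\supset Y_{\rm unr}$, independent of $k$, that it meets with $\mathbb P$-probability at most $\alpha\gamma/2$.

### C.6 COMPLETING THE CONSTRUCTION

Sum Eq. (15) over all cubes with $j=c-1$. Since $h$ is fixed, $\Xi G\Sigma_{c-1}$ meets $A_k$ with $\mathbb P$-probability $O(1/K_k)$. This is at most $\alpha\gamma/2$ for large $k$. By Eq. (16), with $\mathbb P'$-probability at least $1-\gamma$,

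$$\Xi G\Sigma_{c-1}\cap A_k=\emptyset,\qquad \Xi G\Sigma_c\cap A_k\cap(V_{\rm dif}\cup V_{\rm unr})=\emptyset.\tag{17}$$

Let $f_k'$ be $f_k$ set to zero on $V_{\rm dif}\cup V_{\rm unr}$. On the event (17), $\mathcal I(f_k)=\mathcal I(f_k')$.

The complement of $V_{\rm rec}\cup V_{\rm dif}\cup V_{\rm unr}$ is closed and has $\zeta$-measure at most $C\gamma$. For large $k$, its $\zeta_k$-measure is also at most $C\gamma$. Since $f_k\,dx\le C_0K_k^{-c}\zeta_k$, Eqs. (14) and (16) give

$$\mathbb E'\mathcal I(f_k')\le\int f_k+C\gamma K_k^{-c}.$$

Some outcome satisfying Eq. (17) has $\mathcal I(f_k')\le\mathbb E'\mathcal I(f_k')/(1-\gamma)$. Fix it and put $\Psi_\lambda=\Xi\circ G\circ J_\lambda$.

By Eq. (11), this map is $(1+C\gamma)\lambda$-Lipschitz and moves points of $B$ by at most $5\gamma$ for large $\lambda$. Apply Eq. (12) to $f_k\circ\Xi\circ G$. The terms with $j<c$ vanish by Eq. (17), and all remaining coefficients are finite. Therefore

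$$\lim_{\lambda\to\infty}\lambda^c\int f_k\circ\Psi_\lambda=\mathcal I(f_k)\le\int f_k+C\gamma K_k^{-c}.$$

Taking $\gamma$ small in terms of $\eta$ proves Theorem 4. □

## D EXISTENCE OF THE LEADING CONSTANT

Let $c=c_m<\infty$ and $\Lambda=\liminf_K K^cR_m(K)$. Appendix B.3 gives $0<\Lambda<\infty$. Choose $K_k\to\infty$ and $K_k$-Lipschitz predictors $g^k$ with $K_k^c\int e_{g^k}^2\,d\mu\to\Lambda$.

We may assume that the residuals of all heads are bounded by a fixed $e_{\max}$. In (A), project the outputs onto the convex hull of $E$, which increases neither residuals nor Lipschitz constants.

**Localizing the error.** Fix $0<\eta<1$ and apply Lemma 9(ii) to obtain $\tilde g^k$. This predictor is exact outside $D_k=\{e_{g^k}\ge a_\eta\}$.

Take a maximal $1/K_k$-separated subset of $D_k$. Balls about its points, with radius a small multiple of $1/K_k$, are disjoint and have $e_{g^k}\ge a_\eta/2$. The risk bound limits their number to $O(K_k^{d-c})$. Thus $D_k$ is covered by $O(K_k^{d-c})$ balls of radius $1/K_k$. In particular, $\mu(D_k)\le M_\eta K_k^{-c}$ for some $M_\eta$ independent of $k$.

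**Passing to the ambient space.** Choose $\delta>0$, independently of $k$, so small that the following hold.

1. On $\mathcal N_{2\delta}$, $\|d\varpi\|\le1+\eta$.
2. For $|a|\le\delta$, the map $z\mapsto\varpi(z+a)$ pushes $\mu$ to a measure at most $(1+\eta)\mu$.
3. For $z\in Z$ and $|x-z|\le2\delta$, transport from $\varpi(x)$ to $z$ is defined and $(1+\eta)$-Lipschitz. For residuals at most $e_{\max}$, it increases the squared residual by at most $\eta/M_\eta$.

Condition 2 holds because these maps tend to the identity in $C^1$ and the density of $\mu$ is positive and continuous. Condition 3 follows from Lemma 8. Put

$$u_k=(e_{g^k}^2+\eta/M_\eta)\mathbf 1_{D_k}.$$

For large $k$, $\int u_k\,d\mu\le(\Lambda+2\eta)K_k^{-c}$.

Let $z\sim\mu$, and let an independent $a$ have a continuous density supported in $|a|\le\delta$. The density $w$ of $z+a$ is continuous and supported in $\mathcal N_\delta$. Condition 2 gives $\varpi_\#(w\,dx)\le(1+\eta)\mu$. By uniform continuity, choose $0<\eta'\le\min\{\eta,\delta\}$ so that

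$$w^+(x)=\max_{|x'-x|\le\eta'}w(x')\quad\text{satisfies}\quad\varpi_\#(w^+dx)\le(1+\eta)^2\mu.$$

Set $A_k=\mathcal N_{2\delta}\cap\varpi^{-1}(D_k)$ and $f_k=w^+\cdot(u_k\circ\varpi)$, extended by zero. The functions $f_k$ are uniformly bounded. In tubular coordinates, $A_k$ is covered by $O(K_k^{d-c}K_k^{N-d})$ balls of radius $1/K_k$. Theorem 4 therefore applies, with tolerance $\eta'$ and a ball $B\supset\mathcal N_{2\delta}$. Fix one sufficiently large $k$ that it provides.

**Compressing the predictor.** Put $\phi_{\lambda,a}(z)=\varpi(\Psi_\lambda(z+a))$. Since $|\Psi_\lambda(z+a)-z|\le2\delta$, this map is well defined and $(1+\eta)^2\lambda$-Lipschitz. By Eq. (8) and Condition 3, the predictor $(\tilde g^k)^{\phi_{\lambda,a}}$ has Lipschitz constant at most

$$\big[(1+\eta)\big((1+\eta)K_k+C_\eta\big)+C\big](1+\eta)^2\lambda+C\le(1+\eta)^5\lambda K_k.$$

Transport preserves exact solutions, so its squared residual is at most $u_k\circ\phi_{\lambda,a}$. Also, $w(x)\le w^+(\Psi_\lambda x)$. Averaging over $a$ gives

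$$\mathbb E_a\int u_k\circ\phi_{\lambda,a}\,d\mu=\int w(x)\,u_k(\varpi\Psi_\lambda x)\,dx\le\int f_k\circ\Psi_\lambda.$$

By Eq. (5), for every large $\lambda$ some $a$ yields risk at most

$$\big[(1+\eta)^2(\Lambda+2\eta)+2\eta\big](\lambda K_k)^{-c}.$$

The numbers $(1+\eta)^5\lambda K_k$ range over all large reals. Hence

$$\limsup_{K\to\infty}K^cR_m(K)\le(1+\eta)^{5c}\big[(1+\eta)^2(\Lambda+2\eta)+2\eta\big].$$

Letting $\eta\to0$ proves Eq. (3) and completes Theorem 2. □

## E ANTIPODAL COVERS: CONSTRUCTION AND LOWER BOUNDS

Regard each head as an even $K$-Lipschitz map $g_i:S^n\to S^n$. Put

$$u_i(x)=\frac\pi2-d_{S^n}(g_i(x),x).$$

Each $u_i$ is odd and $H$-Lipschitz, and $e_g=\pi/2-\|u\|_\infty$. This is the arcsine of the odd function used by Xiang and Li (2020). Integration over levels gives

$$\int e_g^2\,d\mu=\int_0^{\pi/2}2\Big(\frac\pi2-t\Big)\,\mu\{\|u\|_\infty\le t\}\,dt.\tag{18}$$

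### E.1 THE ATTAINING HEADS

Fix a pole $o$. Write points of its hemisphere as $x=\omega\cos t+o\sin t$, with unit $\omega\perp o$ and $0\le t\le\pi/2$. Define

$$g(\pm x)=\omega\cos\theta(t)+o\sin\theta(t),\qquad\theta(t)=\max\{t,\pi/2-Kt\}.$$

The map is constant on the equator, so it is well defined and continuous. It stretches meridians by at most $K$ and parallels by $\cos\theta(t)/\cos t\le1$. It is therefore $K$-Lipschitz. Its residual is $(\pi/2-Ht)_+$, which gives the upper bound in Eq. (6).

For $m\le n$ heads, use the first $m$ coordinate vectors as poles. For $t<\pi/2$, the event $\|u\|_\infty\le t$ becomes $\max_{i\le m}|x_i|\le\sin(t/H)$. The density of $(x_1,\dots,x_m)$ is continuous at zero, with value $|S^{n-m}|/|S^n|$. Thus, uniformly in $t$,

$$\mu\{\|u\|_\infty\le t\}=(1+o(1))\frac{|S^{n-m}|}{|S^n|}\Big(\frac{2t}H\Big)^m.\tag{19}$$

Substitution in Eq. (18) gives the upper bound in Eq. (7).

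### E.2 ONE HEAD

Lévy's isoperimetric inequality says that a set of measure at least $1/2$ has neighborhoods at least as large as those of a hemisphere (Ledoux, 2001). By oddness, $\mu\{u\le0\}\ge1/2$. The $t/H$-neighborhood of this set lies in $\{u\le t\}$. Apply the same argument to $-u$. It follows that $\mu\{|u|\le t\}$ is at least the measure of the equatorial band of half-width $t/H$. The constructed head attains equality for every $t<\pi/2$, so Eq. (18) proves Eq. (6).

### E.3 SEVERAL HEADS

We use the Borsuk–Ulam–Crofton method, as in Akopyan et al. (2019). The additional point is that small risk extends the bound from the zero set of $u$ to its other level sets.

It suffices to consider predictors with risk $O(K^{-m})$. Fix $0<t<\pi/2$ and put $Q=[-t,t]^m$ and $A=u^{-1}(Q)$. With $b=(\pi/2-t)/2$, the residual is at least $b$ on $A^{b/H}$. Hence $\mu(A^{b/H})=O(K^{-m})$.

Let $D$ be a uniformly rotated closed $m$-dimensional hemisphere. Its boundary has a $b/H$-net of $O(K^{m-1})$ points, each uniformly distributed on $S^n$. Thus $\partial D$ meets $A$ with probability $O(1/K)$.

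Otherwise, $u|_{\partial D}$ is an odd map into $\mathbb R^m\setminus Q$. By Borsuk's theorem, it has odd degree about zero, and hence about every $v\in Q$. Therefore $D$ meets every $u^{-1}(v)$ with $v\in Q$. For $m=1$, this is the intermediate value theorem.

For almost every $v$, the level set is countably $\mathcal H^{n-m}$-rectifiable. The spherical Crofton formula (Federer, 1969, Section 3.2) then gives

$$\frac{\mathcal H^{n-m}(u^{-1}(v))}{|S^{n-m}|}=\mathbb E\,\#\big(D\cap u^{-1}(v)\big)\ge1-O(1/K).$$

Hadamard's inequality bounds the $m$-dimensional Jacobian of $u$ by $H^m$. By the coarea formula,

$$H^m|S^n|\,\mu(A)\ge\int_Q\mathcal H^{n-m}(u^{-1}(v))\,dv\ge(1-O(1/K))\,(2t)^m|S^{n-m}|.$$

For each fixed $t$, this matches Eq. (19). Fatou's lemma in Eq. (18) gives the lower bound in Eq. (7), completing Theorem 5. □
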